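# On the Oracle Complexity of Approximate Local Search in Bilevel Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bilevel program with $n$ binary leader's variables, $m$ follower's variables and nonnegative leader's costs. Suppose that neighborhoods are searched by an oracle that, for given costs, returns some improving neighbor if one exists. For a binary follower, Clemente and Prokopyev find a weak $\varepsilon$-local optimal solution with $\mathcal O(nm\,\varepsilon^{-1}\log K_0)$ oracle calls, where $K_0$ is the initial objective value. The single-level method of Orlin, Punnen and Schulz gives a cost-independent bound that is roughly quadratic in $n+m$. We show that $\mathcal O((n+m)\varepsilon^{-1}\log(2/\varepsilon))$ calls suffice for a binary follower and every $\varepsilon\in(0,1]$. This is optimal up to a constant factor, even among randomized algorithms, when $\varepsilon\le 1/24$, $1/\varepsilon$ is at most quasi-polynomial in $n$, and $m\le 2^{n/10}$. The case $m=0$ gives the same conclusions for single-level 0-1 problems. For a mixed-integer follower, we show that $\mathcal O(n\varepsilon^{-1}\log R)$ calls suffice, where $R\ge2$ bounds the ratio of the initial objective value to the smallest positive one. One continuous follower's variable makes this bound tight, provided that $\varepsilon\le1/24$ and $\varepsilon^{-1}\log R\le 2^{n/9}$.

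**Keywords:** bilevel mixed-integer optimization, local search, oracle complexity

## 1 Introduction

In a bilevel program, a *leader* commits to a decision and a *follower* responds by solving an optimization problem that depends on it. Such models are difficult to solve globally (Kleinert et al. 2021), which makes local search attractive. However, one neighborhood search may involve solving the follower's problem many times. We therefore ask how many neighborhood searches are needed to reach an approximately locally optimal decision.

We study *bilevel mixed-integer linear programs* (bilevel MILPs) given by

$$[\mathbf{BP}]:\quad \min\Big\{\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y\ :\ \mathbf x\in\mathcal X,\ \ \mathbf y\in\operatorname*{argmax}_{\tilde{\mathbf y}\in\mathcal Y(\mathbf x)}\mathbf c^\top\tilde{\mathbf y}\Big\},$$

where

$$\mathcal X:=\{\mathbf x\in\{0,1\}^n:\mathbf H\mathbf x\le\mathbf h\},\qquad \mathcal Y(\mathbf x):=\{\mathbf y\in\{0,1\}^{m_1}\times\mathbb R_+^{m_2}:\mathbf F\mathbf y+\mathbf L\mathbf x\le\mathbf f\}.$$

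Let $m:=m_1+m_2$ and $\nu:=n+m$. The follower is *binary* if $m_2=0$. We allow $m=0$, which is single-level 0-1 optimization. Logarithms are to base 2.

**Weak approximate local search.** Clemente and Prokopyev replace the follower's optimal response by the output $\mathbf y^{\mathcal A}(\mathbf x)$ of a possibly inexact algorithm $\mathcal A$. The leader's objective then becomes

$$\Phi(\mathbf x):=\mathbf a^\top\mathbf x+\mathbf d^\top\mathbf y^{\mathcal A}(\mathbf x).$$

They call a decision *weakly $\varepsilon$-local optimal* if no neighbor is better by a factor of more than $1+\varepsilon$. Their main result (Theorems 2 and 3 of their paper) concerns a binary follower. Starting from $\mathbf x^0$, it finds such a decision with $\mathcal O(nm\,\varepsilon^{-1}\log K_0)$ calls to an oracle IMPROVE, where $K_0:=\Phi(\mathbf x^0)$. In that result, IMPROVE returns an arbitrary neighbor that is strictly better for the costs supplied to it. We use the same oracle.

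Throughout, $R\ge2$ is an upper bound on the *range* $K_0/\min\{\Phi(\mathbf x):\mathbf x\in\mathcal X,\ \Phi(\mathbf x)>0\}$. For integer costs and a binary follower, the range is at most $K_0$. Our algorithms do not need to know $R$.

**Main contributions.**

(*i*) **We obtain a bound that is linear in the dimension and independent of the costs.** For a binary follower and $\varepsilon\in(0,1]$, at most $7\nu\varepsilon^{-1}\log(32/\varepsilon)$ calls suffice (Theorem 1). For $m=0$ and fixed $\varepsilon$, this improves the $\mathcal O(n^2\log n)$ bound of Orlin et al. (2004) to $\mathcal O(n)$.

(*ii*) **We prove a matching lower bound.** Suppose that $\varepsilon\le1/24$, $1/\varepsilon$ is at most quasi-polynomial in $n$, and $m\le2^{n/10}$. Then the randomized query complexity for a binary follower is

$$\Theta\big(\varepsilon^{-1}\min\{\nu\log(1/\varepsilon),\ n\log R\}\big).$$

For fixed $\beta\in(0,1/2)$, the lower bound extends to $\log(1/\varepsilon)\le n^{1/2-\beta}$ with the loss of a factor $n^\beta$ (Theorem 3).

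(*iii*) **We treat mixed-integer followers with the same oracle.** For this case, Clemente and Prokopyev use a stronger oracle that enforces a minimum improvement. We show that $\mathcal O(n\varepsilon^{-1}\log R)$ calls suffice without it, for any $m$ (Theorem 2). This is tight if $m_2\ge1$, $\varepsilon\le1/24$ and $\varepsilon^{-1}\log R\le2^{n/9}$ (Theorem 4).

**Our technical assumptions.**

- **A1:** A decision $\mathbf x^0\in\mathcal X$ with $\Phi(\mathbf x^0)>0$ is given, and $\mathcal A$ assigns one fixed response $\mathbf y^{\mathcal A}(\mathbf x)\in\mathcal Y(\mathbf x)$ to each $\mathbf x\in\mathcal X$.
- **A2:** $\mathbf a\in\mathbb Q_+^n$, $\mathbf d\in\mathbb Q_+^m$ and $\varepsilon\in(0,1]$.

**The remainder of the paper.** Section 2 discusses earlier work, and Section 3 defines the oracle model. Section 4 gives the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendices A and B. Table 1 compares the bounds.

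| Source | Calls to IMPROVE |
|---|---|
| Clemente and Prokopyev | $\mathcal O(nm\,\varepsilon^{-1}\log K_0)$ |
| Orlin et al. (2004), applied to the pairs $(\mathbf x,\mathbf y^{\mathcal A}(\mathbf x))$ | $\mathcal O(\nu\varepsilon^{-1}\min\{\nu\log\nu,\ \log K_0\})$ |
| Theorem 1 | $\mathcal O(\nu\varepsilon^{-1}\min\{\log(2/\varepsilon),\ \nu,\ \log K_0\})$ |

Table 1: Upper bounds for a binary follower, integer costs and $K_0\ge2$.

## 2 Literature review

**Local search in the single-level setting.** Orlin et al. (2004) introduce $\varepsilon$-local optimality. Their algorithm rounds all costs to a common grid, runs local search, and rounds again when the objective has halved. Each such phase takes $\mathcal O(\nu/\varepsilon)$ calls. A known property of nonnegative subset sums (see Goemans et al. 2017) limits the number of phases to $\nu$. This sharpens their cost-independent bound to $\mathcal O(\nu^2/\varepsilon)$, and we are not aware of a better one.

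We keep their phases and change the rounding and its analysis. Treating small items separately and bounding the number of large ones is familiar from knapsack approximation schemes (Ibarra and Kim 1975). Charging each weight only at the scales where it matters is familiar from approximate shortest paths (Klein and Sairam 1992).

**Local search in the bilevel setting.** Weak local optimality and its approximate version are due to Clemente and Prokopyev, who adapt the above scheme to inexact followers. They also relate these concepts to local optimality with an exact follower. Those relations do not depend on how a solution is found, so they apply to our algorithm as well.

**Augmentation methods and lower bounds.** Our rule for mixed-integer followers penalizes movement away from the current decision. This idea comes from geometric scaling (Schulz and Weismantel 2002; Le Bodic et al. 2018). Deza et al. (2024) and Deza and Pokutta (2026) prove lower bounds for particular augmentation rules in global optimization. The latter construction, like ours, combines zero-cost coordinates with a binary counter. Our lower bounds concern approximate local optima and hold for all algorithms in the oracle model.

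Hiding a long random path is a standard device in query lower bounds for local search (Aldous 1983). Our cost vectors are a real-valued adaptation of matching vector codes (Yekhanin 2008; Dvir et al. 2011; Efremenko 2012) and rely on a theorem of Grolmusz (2000).

## 3 Local optimality and the oracle model

A *neighborhood function* assigns to each $\mathbf x\in\mathcal X$ a set $N_{\mathcal X}(\mathbf x)\subseteq\mathcal X$ that contains $\mathbf x$.

**Definition 1** (Clemente and Prokopyev). A decision $\mathbf x\in\mathcal X$ is *weakly $\varepsilon$-local optimal* if $\Phi(\mathbf x)\le(1+\varepsilon)\Phi(\tilde{\mathbf x})$ for all $\tilde{\mathbf x}\in N_{\mathcal X}(\mathbf x)$. ■

**Neighborhood search.** Write $\mathbf w:=(\mathbf a,\mathbf d)$ and $\mathbf z(\mathbf x):=(\mathbf x,\mathbf y^{\mathcal A}(\mathbf x))$, so that $\Phi(\mathbf x)=\mathbf w^\top\mathbf z(\mathbf x)$. Given $\mathbf x\in\mathcal X$ and $\mathbf w'\in\mathbb R^\nu$, the call IMPROVE$(\mathbf x,\mathbf w')$ returns some $\tilde{\mathbf x}\in N_{\mathcal X}(\mathbf x)$ with

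$$\mathbf w'^\top\mathbf z(\tilde{\mathbf x})<\mathbf w'^\top\mathbf z(\mathbf x).$$

It returns "No" if there is no such neighbor. The rule for choosing among improving neighbors is part of the instance.

**Query complexity.** An *oracle algorithm* receives the dimensions, $\mathbf w$, $\mathbf x^0$, $\varepsilon$ and $R$. It learns about the constraints and the neighborhoods only through queries. A *query* is a call to IMPROVE or to $\mathcal A$ at any $\mathbf x\in\{0,1\}^n$, and the reply is "infeasible" if $\mathbf x\notin\mathcal X$. The algorithm may use negative costs, guess new decisions, and compute without limit between queries. All the methods in Table 1 are oracle algorithms.

**Definition 2.** Fix $n,m_1,m_2,R$ and $\varepsilon$. The *query complexity* $Q^*$ is the least $Q$ for which some randomized oracle algorithm makes at most $Q$ queries and returns a weak $\varepsilon$-local optimal solution with probability at least $2/3$, on every instance with these dimensions and range at most $R$. ■

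## 4 Finding a weak approximate local optimal solution

Section 4.1 describes an algorithm that takes as input a rule for choosing the costs $\mathbf w'$. Section 4.2 gives a rule for binary followers, and Section 4.3 gives one for arbitrary followers. Throughout,

$$\theta:=\frac{\varepsilon}{4(1+\varepsilon)}\in\Big[\frac\varepsilon8,\frac18\Big].$$

### 4.1 Local search in phases

**Algorithm 1** - local search with modified costs

```
1  x ← x⁰
2  while Φ(x) > 0 do                         // a new phase starts
3      K ← Φ(x)
4      while Φ(x) > K/2 do
5          obtain w′ from the chosen rule
6          if IMPROVE(x, w′) is "No" then return x
7          x ← the neighbor returned; evaluate Φ(x) by calling 𝒜
8  return x
```

Algorithm 1 calls $\mathcal A$ once at the start and once per improving step, so it is enough to count calls to IMPROVE. Let $P$ be the number of phases. The following known bounds are proved in Appendix A for completeness.

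**Lemma 1.** *We have $P\le\log(2R)$. If the follower is binary, then also $P\le\nu$.*

### 4.2 Runtime and performance guarantees for a binary follower

Index the $\nu$ variables so that $w_1\le\dots\le w_\nu$, regardless of who controls them. Let $W_j:=w_1+\dots+w_j$ and $W_0:=0$. In a phase with value $K$, define

$$\sigma:=\max\{j\ge0:W_j\le\theta K\},\qquad \rho:=|\{j:\theta K<W_j\le2K\}|,\qquad q:=\frac{\theta K}{\rho}.$$

The *prefix rule* uses the following costs throughout the phase:

$$w'_j:=0\quad\text{for }j\le\sigma,\qquad\qquad w'_j:=q\lceil w_j/q\rceil\quad\text{for }j>\sigma.\tag{1}$$

The grid is thus determined by $\rho$, where earlier methods use the full dimension. The next lemma shows that this coarser grid is accurate on the decisions that matter.

**Lemma 2.** *If the follower is binary, then $\rho\ge1$ in every phase. Moreover, for every $\mathbf z\in\{0,1\}^\nu$:*

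*(a) $\mathbf w^\top\mathbf z\le\mathbf w'^\top\mathbf z+\theta K$;*

*(b) if $\mathbf w^\top\mathbf z\le K$, then $\mathbf w'^\top\mathbf z\le\mathbf w^\top\mathbf z+\theta K$.*

Consequently, a phase takes $\mathcal O(\rho/\varepsilon)$ calls. Although $\rho$ may be as large as $\nu$ in one phase, each prefix sum contributes to $\rho$ in only $\mathcal O(\log(2/\varepsilon))$ phases. This leads to our main upper bound.

**Theorem 1.** *Let the follower be binary. For any $N_{\mathcal X}$ and $\mathcal A$, Algorithm 1 with the prefix rule returns a weak $\varepsilon$-local optimal solution after at most*

$$\frac{7(n+m)}{\varepsilon}\,\min\Big\{\log\frac{32}{\varepsilon},\ \ n+m,\ \ \log(2R)\Big\}$$

*calls to* IMPROVE.

The remaining work consists of one sort and $\mathcal O(\nu)$ arithmetic and rounding operations per call.

Suppose, in addition, that $\mathbf d=\alpha\mathbf c$ for some $\alpha>0$, and that $\mathcal A$ always attains at least $1-\delta$ times the follower's optimal value, where $\delta\in[0,1)$. By Proposition 1 of Clemente and Prokopyev, the output is then $\frac{\delta+\varepsilon}{1-\delta}$-locally optimal for the exact follower.

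### 4.3 Extension to a mixed-integer follower

When the follower has continuous variables, rounding the costs does not prevent arbitrarily small improvements. We instead charge the leader for switching variables on. Let $\kappa\ge1$ be a known bound on the Hamming distance from a decision to its neighbors. One may always take $\kappa=n$. At the current decision $\mathbf x$, the *penalty rule* uses

$$\mathbf w':=\big(\mathbf a+\mu(\mathbf 1-\mathbf x),\ \mathbf d\big),\qquad\mu:=2\theta K/\kappa.\tag{2}$$

Both rules (1) and (2) produce nonnegative costs.

**Theorem 2.** *For any follower, $N_{\mathcal X}$ and $\mathcal A$, Algorithm 1 with the penalty rule returns a weak $\varepsilon$-local optimal solution after at most*

$$n+1+6\kappa P/\varepsilon\ \le\ n+1+6\kappa\varepsilon^{-1}\log(2R)$$

*calls to* IMPROVE.

By Lemma 1, a binary follower and the $\kappa$-flip neighborhood therefore require only $\mathcal O(\kappa\nu/\varepsilon)$ calls.

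**Remark 1.** For $m_2>0$, Clemente and Prokopyev obtain $\mathcal O(m\varepsilon^{-1}\log K_0)$ calls to a stronger oracle, which accepts a threshold $\gamma>0$ and looks for an improvement larger than $\gamma$. With that oracle, the standard choice $\mathbf w'=\mathbf w$ and $\gamma=2\theta K$ takes $\mathcal O(1/\varepsilon)$ calls per phase. Our theorems concern the oracle without a threshold, as used for all the bounds in Table 1. The lower bounds below do not apply to the stronger oracle. ■

## 5 Sharpness of the bounds

### 5.1 Query complexity

The better of the two rules is optimal over a wide range of parameters.

**Theorem 3.** *Let the follower be binary, with $0\le m\le2^{n/10}$. Let $\varepsilon\le1/24$ and $R\ge2$, and put*

$$\Xi:=\varepsilon^{-1}\min\{(n+m)\log(1/\varepsilon),\ n\log R\}.$$

*Then $Q^*=\mathcal O(\Xi)$. Moreover, for fixed $C\ge1$ and $\beta\in(0,1/2)$, and all sufficiently large $n$:*

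*(i) if $\log(1/\varepsilon)\le(\log n)^C$, then $Q^*=\Omega(\Xi)$;*

*(ii) if $\log(1/\varepsilon)\le n^{1/2-\beta}$, then $Q^*=\Omega(n^{-\beta}\,\Xi)$, where the constant depends on $\beta$.*

The cost-independent bound of Theorem 1 fails once the follower has a continuous variable.

**Theorem 4.** *Let $m_2\ge1$, $\varepsilon\le1/24$, $R\ge2$ and $\varepsilon^{-1}\log R\le2^{n/9}$. For all sufficiently large $n$, we have $Q^*=\Theta(n\varepsilon^{-1}\log R)$.*

The upper bounds in both theorems are deterministic. The lower bounds hold even if $\mathcal A$ is exact.

### 5.2 The hard instances

Each hard instance is a chain of blocks, and crossing a block lowers the objective by a fraction of order $\varepsilon$. To cross it, an algorithm must discover $\ell$ small exchanges, which the oracle reveals one at a time. With binary variables, the difficulty is to supply many disjoint exchanges at many scales using few variables. The following structure does this. We write $[J]:=\{1,\dots,J\}$, and $\omega(V')$ denotes the total weight of a set $V'$.

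**Definition 3.** A *$(J,\ell,k)$-ladder* consists of a finite set $V$ of items, weights $\omega:V\to\mathbb Q_+$, and sets $V^+_{j,s},V^-_{j,s}\subseteq V$ for $j\in[J]$ and $s\in[4\ell]$. For each fixed $j$, these $8\ell$ sets are pairwise disjoint and satisfy

$$\omega(V^+_{j,s})-\omega(V^-_{j,s})=2^j,\qquad\omega(V^+_{j,s})\in\mathbb Z,\qquad\omega(V^+_{j,s})\le2^{j+k}.\qquad ■$$

A *matching vector family* of size $k$ in $\mathbb Z_M^h$ consists of vectors $\mathbf u_i,\mathbf v_i\in\mathbb Z_M^h$, $i\in[k]$, such that $\langle\mathbf u_i,\mathbf v_{i'}\rangle\equiv0\pmod M$ if and only if $i=i'$. Such a family lets the same items serve at $k$ scales.

**Lemma 3.** *Let $M$ be a prime or $M=6$, and suppose that $\mathbb Z_M^h$ contains a matching vector family of size $k$. Put $r:=M^{h+2}$. For all positive integers $B$, $J\le kB$ and $\ell\le r/(12M)$, there is a $(J,\ell,k)$-ladder with $rB$ items.*

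**Lemma 4.** *Fix $C\ge1$ and $\beta\in(0,1/2)$. For all sufficiently large $n$, there are matching vector families in $\mathbb Z_M^h$, with $M^{h+2}\le n/8$ and $M^{h+2}=\Omega(n)$, of each of the following kinds:*

*(i) $M=6$, and the size is at least $(\log n)^C$;*

*(ii) $M\le n^\beta$ is prime, and the size is at least $n^{1/2-\beta}$. Here the implied constant depends on $\beta$.*

Appendix B proves these lemmas and converts the ladders into bilevel MILPs.

## 6 Conclusion and further research directions

For a binary follower, a weak $\varepsilon$-local optimal solution can be found with a number of neighborhood searches that is linear in the dimension and independent of the costs. Under the conditions of Theorems 3(i) and 4, our bounds determine the query complexity up to a constant factor.

Several questions remain open. We do not determine the exact order for a binary follower when $1/\varepsilon$ is as large as $2^{n^{\Omega(1)}}$. Our hard instances use specially designed neighborhoods, and sharp bounds for standard neighborhoods would be of interest. Finally, our results concern the worst case, and we have not tested the two rules computationally.

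## References

Aldous, D. (1983). "Minimization algorithms and random walk on the $d$-cube". In: *Annals of Probability* 11.2, pp. 403–413.

Behrend, F. A. (1946). "On sets of integers which contain no three terms in arithmetical progression". In: *Proceedings of the National Academy of Sciences* 32.12, pp. 331–332.

Clemente, E. C. and Prokopyev, O. A. "On local search in bilevel mixed-integer linear programming". Manuscript, University of Zurich.

Deza, A. and Pokutta, S. (2026). "Tighter bounds for maximum-ratio augmentation". arXiv:2612.18537.

Deza, A., Pokutta, S., and Pournin, L. (2024). "The complexity of geometric scaling". In: *Operations Research Letters* 52, p. 107057.

Dvir, Z., Gopalan, P., and Yekhanin, S. (2011). "Matching vector codes". In: *SIAM Journal on Computing* 40.4, pp. 1154–1178.

Efremenko, K. (2012). "3-query locally decodable codes of subexponential length". In: *SIAM Journal on Computing* 41.6, pp. 1694–1703.

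Goemans, M. X., Gupta, S., and Jaillet, P. (2017). "Discrete Newton's algorithm for parametric submodular function minimization". In: *Integer Programming and Combinatorial Optimization*, pp. 212–227.

Grolmusz, V. (2000). "Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs". In: *Combinatorica* 20.1, pp. 71–86.

Ibarra, O. H. and Kim, C. E. (1975). "Fast approximation algorithms for the knapsack and sum of subset problems". In: *Journal of the ACM* 22.4, pp. 463–468.

Klein, P. N. and Sairam, S. (1992). "A parallel randomized approximation scheme for shortest paths". In: *ACM Symposium on Theory of Computing*, pp. 750–758.

Kleinert, T., Labbé, M., Ljubić, I., and Schmidt, M. (2021). "A survey on mixed-integer programming techniques in bilevel optimization". In: *EURO Journal on Computational Optimization* 9, p. 100007.

Le Bodic, P., Pavelka, J. W., Pfetsch, M. E., and Pokutta, S. (2018). "Solving MIPs via scaling-based augmentation". In: *Discrete Optimization* 27, pp. 1–25.

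Orlin, J. B., Punnen, A. P., and Schulz, A. S. (2004). "Approximate local search in combinatorial optimization". In: *SIAM Journal on Computing* 33.5, pp. 1201–1214.

Schulz, A. S. and Weismantel, R. (2002). "The complexity of generic primal algorithms for solving general integer programs". In: *Mathematics of Operations Research* 27.4, pp. 681–692.

Yekhanin, S. (2008). "Towards 3-query locally decodable codes of subexponential length". In: *Journal of the ACM* 55.1, pp. 1–16.

## A Proofs for Section 4

**Proof of Lemma 1.** Let $K^{(1)},\dots,K^{(P)}$ be the values of $K$ in successive phases. They are positive values of $\Phi$, and $K^{(i+1)}\le K^{(i)}/2$. Hence $2^{P-1}\le R$.

Now let the follower be binary, and let $Z_i$ be the support of $\mathbf z(\mathbf x)$ at the start of phase $i$. We have $K^{(i)}>\sum_{i'>i}K^{(i')}$ and $\mathbf w\ge\mathbf 0$. Thus $Z_i$ contains an index outside $\bigcup_{i'>i}Z_{i'}$. These $P$ indices are distinct, so $P\le\nu$. ■

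**Proof of Lemma 2.** Suppose that $\mathbf w^\top\mathbf z\le K$, and let $t$ be the number of indices $j>\sigma$ with $z_j=1$. Since the costs are sorted, these indices have total cost at least $W_{\sigma+t}-W_\sigma$. Therefore,

$$W_{\sigma+t}\le W_\sigma+K\le2K.$$

By the definition of $\sigma$, each of $W_{\sigma+1},\dots,W_{\sigma+t}$ exceeds $\theta K$. Hence $t\le\rho$.

Apply this to the vector $\mathbf z(\mathbf x)$ at the start of the phase. Its cost is $K>W_\sigma$, so it has $t\ge1$. Thus $\rho\ge1$, and $q$ is well defined.

Rule (1) lowers only the first $\sigma$ costs, whose sum is at most $\theta K$. This gives (a). It raises every other cost by less than $q$. Under the hypothesis of (b), the total increase is therefore at most $tq\le\rho q=\theta K$. ■

**Proof of Theorem 1.** *Calls in one phase.* By Lemma 2(b), the phase starts with $\mathbf w'^\top\mathbf z(\mathbf x)\le(1+\theta)K$. This quantity strictly decreases at each improving step. Whenever IMPROVE is called, we have $\Phi(\mathbf x)>K/2$. Together with Lemma 2(a), this gives

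$$(1/2-\theta)K<\mathbf w'^\top\mathbf z(\mathbf x)\le(1+\theta)K.\tag{3}$$

The values in (3) at different calls are distinct multiples of $q$. The number of calls in the phase is thus at most

$$1+\frac{(1/2+2\theta)K}{q}=1+\rho\Big(\frac2\varepsilon+4\Big)\le\frac{7\rho}{\varepsilon}.$$

*Summing over phases.* An index $j$ is counted in $\rho$ exactly when $W_j/2\le K<W_j/\theta$. Suppose that this happens in $t\ge1$ phases. Since $K$ at least halves between phases, $2^{t-1}<2/\theta\le16/\varepsilon$, and so $t<\log(32/\varepsilon)$. Also $t\le P$. The sum of $\rho$ over all phases is therefore at most $\nu\min\{\log(32/\varepsilon),P\}$. Lemma 1 now gives the stated bound.

*Correctness.* If the output has $\Phi(\mathbf x)=0$, then it minimizes $\Phi$. Otherwise, IMPROVE answered "No" at $\mathbf x$, and $\Phi(\mathbf x)>K/2$. Let $\tilde{\mathbf x}\in N_{\mathcal X}(\mathbf x)$.

If $\Phi(\tilde{\mathbf x})>K$, then (3) and Lemma 2(a) give $\Phi(\mathbf x)\le(1+2\theta)K\le(1+\varepsilon)\Phi(\tilde{\mathbf x})$.

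If $\Phi(\tilde{\mathbf x})\le K$, then Lemma 2(a), the answer "No", and Lemma 2(b) give

$$\Phi(\mathbf x)\le\mathbf w'^\top\mathbf z(\mathbf x)+\theta K\le\mathbf w'^\top\mathbf z(\tilde{\mathbf x})+\theta K\le\Phi(\tilde{\mathbf x})+2\theta K\le\Phi(\tilde{\mathbf x})+4\theta\,\Phi(\mathbf x).$$

Since $1-4\theta=1/(1+\varepsilon)$, we again obtain $\Phi(\mathbf x)\le(1+\varepsilon)\Phi(\tilde{\mathbf x})$. ■

**Proof of Theorem 2.** For a neighbor $\tilde{\mathbf x}$ of $\mathbf x$, let $e(\mathbf x,\tilde{\mathbf x})\le\kappa$ be the number of indices with $x_j=0$ and $\tilde x_j=1$. Under rule (2), $\tilde{\mathbf x}$ is improving if and only if

$$\Phi(\mathbf x)-\Phi(\tilde{\mathbf x})>\mu\,e(\mathbf x,\tilde{\mathbf x}).\tag{4}$$

If the answer is "No", then every neighbor satisfies $\Phi(\mathbf x)\le\Phi(\tilde{\mathbf x})+2\theta K\le\Phi(\tilde{\mathbf x})+4\theta\,\Phi(\mathbf x)$. Correctness follows as in the previous proof.

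In one phase, consider the steps that end at a decision with $\Phi>K/2$. By (4), the total number of times they switch a variable on is at most $K/(2\mu)=\kappa(1+1/\varepsilon)$. The phase has at most one other step, which switches on at most $\kappa$ variables. Hence the whole run has at most $3\kappa P/\varepsilon$ switches from 0 to 1.

The number of switches from 1 to 0 exceeds the number of switches from 0 to 1 by at most $n$. Every improving step switches at least one variable, and at most one call returns "No". The number of calls is therefore at most $n+1+6\kappa P/\varepsilon$. Lemma 1 completes the proof. ■

## B Proofs for Section 5

Appendix B.1 constructs the ladders. Appendix B.2 defines a random bilevel instance, and Appendix B.3 bounds the success probability of any algorithm on it. Appendix B.4 chooses the parameters.

### B.1 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** We first choose $\varphi:\mathbb Z_M\to\{-1,0,1\}$ that takes each of the values $1$ and $-1$ at least $M/3$ times and satisfies

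$$\sum_{t\in\mathbb Z_M}\varphi(\alpha+t\eta)=0\qquad\text{for all }\alpha\in\mathbb Z_M,\ \eta\in\mathbb Z_M\setminus\{0\}.\tag{5}$$

If $M$ is prime, assign each of $1$ and $-1$ to $\lfloor M/2\rfloor$ residues, and assign $0$ to the remaining residue, if any. If $M=6$, take $(\varphi(0),\dots,\varphi(5))=(1,1,0,-1,-1,0)$. This function sums to zero on every coset of $\{0,3\}$ and of $\{0,2,4\}$, which gives (5).

Replace $\mathbf u_i$ by $(\mathbf u_i,1,0)$ and $\mathbf v_i$ by $(\mathbf v_i,0,1)$. The inner products do not change. On the $r$ points of $\mathbb Z_M^{h+2}$, define

$$\omega(\mathbf p):=\frac1M\sum_{i'=1}^k2^{i'-1}\big(1+\varphi(\langle\mathbf p,\mathbf v_{i'}\rangle)\big)\ \ge\ 0.$$

Fix $i\in[k]$. Since $\mathbf u_i$ has a coordinate equal to 1, the lines $\{\mathbf p+t\mathbf u_i:t\in\mathbb Z_M\}$ partition the space into sets of size $M$. On each line, $\langle\cdot,\mathbf v_i\rangle$ equals a constant $\alpha$. For $i'\ne i$, the values $\varphi(\langle\cdot,\mathbf v_{i'}\rangle)$ sum to zero along the line by (5). The line therefore has weight

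$$2^k-1+2^{i-1}\varphi(\alpha).\tag{6}$$

Since $\mathbf v_i$ has a coordinate equal to 1, each value $\alpha$ occurs at $r/M$ points, and hence on $r/M^2$ lines. So at least $r/(3M)\ge4\ell$ lines have $\varphi(\alpha)=1$, and at least $4\ell$ have $\varphi(\alpha)=-1$. Choose distinct lines of the first kind as the sets $V^+_{i,s}$, and distinct lines of the second kind as the sets $V^-_{i,s}$. By (6), their weights are integers, are at most $2^{k+1}\le2^{i+k}$, and differ by $2^i$. This is a $(k,\ell,k)$-ladder.

Finally, take $B$ disjoint copies, and multiply the weights in copy $b\in\{0,\dots,B-1\}$ by $2^{kb}$. For $j=kb+i\le J$ with $i\in[k]$, use the sets with first index $i$ in copy $b$. They satisfy Definition 3. ■

**Proof of Lemma 4.** (*i*) We use the following theorem of Grolmusz (2000). There is a constant $c_0>0$ such that, for all large $h$, there are at least $\exp(c_0(\log h)^2/\log\log h)$ subsets of $[h]$ with two properties: each has size divisible by 6, and no two distinct ones have an intersection of size divisible by 6.

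Taking $\mathbf u_i=\mathbf v_i$ to be their incidence vectors gives a matching vector family in $\mathbb Z_6^h$. Choose $h$ with $n/48<6^{h+2}\le n/8$. Then $h=\Theta(\log n)$, and the size exceeds $(\log n)^C$ for large $n$.

(*ii*) We use the sphere argument of Behrend (1946), which Dvir et al. (2011) apply to matching vectors. Fix an integer $t\ge3$ with $5/(2t+6)<\beta$, and put $h:=t+1$ and $Y:=(n/8)^{1/(t+3)}$. By Bertrand's postulate, there is a prime $M\in(Y/2,Y]$. Then $M\le n^\beta$ and $2^{-t-6}n<M^{h+2}\le n/8$.

Let $D:=\lfloor\sqrt{(M-1)/t}\rfloor$. The points of $[D]^t$ have at most $tD^2$ different squared norms. Hence at least $D^{t-2}/t$ of them, say $\mathbf p_1,\mathbf p_2,\dots$, have the same squared norm $\xi$. Put $\mathbf u_i:=(\mathbf p_i,1)$ and $\mathbf v_i:=(\mathbf p_i,-\xi)$. Over the integers,

$$\langle\mathbf u_i,\mathbf v_{i'}\rangle=-\tfrac12\|\mathbf p_i-\mathbf p_{i'}\|_2^2.$$

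This is zero for $i=i'$ and lies strictly between $-M$ and $0$ otherwise. The family has size $\Omega(n^{(t-2)/(2t+6)})$, and the exponent equals $1/2-5/(2t+6)>1/2-\beta$. ■

### B.2 A random bilevel instance

Let $J,\ell,\lambda$ be positive integers, and let $\varepsilon\le1/24$. Put

$$E:=\lfloor1/(6\varepsilon)\rfloor\ge4,\qquad G:=JE.$$

**Blocks.** The instance has blocks $g=0,\dots,G$. For $g<G$, write $G-g=(j-1)E+t$ with $j\in[J]$ and $t\in[E]$. Define $j(g):=j$ and $\Gamma_g:=3\ell\,2^j(E+t)$. Also let $\Gamma_G:=6\ell E$. Then $\Gamma_0=2^J\Gamma_G$, and for every $g<G$,

$$\Gamma_g-\Gamma_{g+1}=3\ell\,2^{j(g)},\qquad 3\ell E\,2^{j(g)}\le\Gamma_g\le\ell\,2^{j(g)}/\varepsilon.\tag{7}$$

**Random data.** Each block $g\ge1$ has a uniformly random *key* $\pi_g\in\{0,1\}^\lambda$, and $\pi_0:=\mathbf 0$. Split $[4\ell]$ into $2\ell$ fixed pairs. For each $g<G$, form $S_g$ by choosing one element of each pair with a fair *coin*. Thus $|S_g|=2\ell$. Put $S_G:=\varnothing$. All keys and coins are independent.

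**Feasible decisions.** The leader has one feasible decision $\mathbf x(g,T)$ for each block $g$ and each $T\subseteq S_g$. The initial decision is $\mathbf x^0:=\mathbf x(0,\varnothing)$.

The leader has $\lceil\log(G+1)\rceil+\lambda+4\ell$ *control variables*, all of cost zero. They hold the binary expansion of the index $g$, the key $\pi_g$, and the incidence vector of $T$. We call all other variables, at either level, *cost variables*. We choose their costs and values so that three properties hold:

1. The costs, and the values as a function of $(g,T)$, do not depend on the random data.
2. For fixed $g$, the values are affine in the incidence vector of $T$.
3. The objective satisfies

$$\Phi(\mathbf x(g,T))=\Gamma_g-2^{j(g)}|T|\quad(g<G),\qquad\Phi(\mathbf x(G,\varnothing))=\Gamma_G.\tag{8}$$

There are two versions. In both, unused variables have cost zero and are fixed at zero.

*Continuous version.* One continuous follower's variable has cost 1 and takes the value in (8).

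*Binary version.* Take a $(J,\ell,k)$-ladder with $2^{k+1}\le E$. Use one variable of cost $\omega(v)$ for each item $v$, and *digit variables* of costs $1,2,4,\dots,2^{\lfloor\log\Gamma_0\rfloor}$. These variables may be divided between the two levels in any way.

For $g<G$ and $j=j(g)$, the item variables equal to 1 are those in $V^+_{j,s}$ for $s\in[4\ell]\setminus T$, and those in $V^-_{j,s}$ for $s\in T$. Since these sets are disjoint, the values are affine in the incidence vector of $T$. The digit variables encode the integer

$$\Gamma_g-\sum_{s\in[4\ell]}\omega(V^+_{j,s}).$$

This integer lies in $[0,\Gamma_0]$, because the sum is at most $4\ell\,2^{j+k}\le2\ell E\,2^j\le\Gamma_g$. For $g=G$, all item variables are zero and the digits encode $\Gamma_G$. Definition 3 now gives (8).

**Formulation as a bilevel MILP.** One inequality restricts the index to be at most $G$. For a fixed index $g$, all other requirements are linear equations: the key equals $\pi_g$, the incidence variables outside $S_g$ vanish, and each cost variable equals an affine function of the control variables.

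Let $\chi_g(\mathbf x)$ be the Hamming distance between the index variables and the expansion of $g$. It is affine in $\mathbf x$. We impose each equation $\psi=0$ of block $g$ by the inequalities $-U\chi_g(\mathbf x)\le\psi\le U\chi_g(\mathbf x)$, for a sufficiently large $U$. The inequalities that determine follower's variables define $\mathcal Y(\mathbf x)$. The others involve only leader's variables and define $\mathcal X$.

With $\mathbf c=\mathbf 0$, this is an instance of [**BP**]. For each $\mathbf x\in\mathcal X$, the set $\mathcal Y(\mathbf x)$ is a singleton, so $\mathcal A$ is exact.

**Neighborhoods.** The neighborhood of $\mathbf x(g,T)$ consists of all feasible decisions in block $g$, together with $\mathbf x(g+1,\varnothing)$ if $|T|\ge\ell$.

**Lemma 5.** *The instance has range $2^J$, and $\mathbf x(G,\varnothing)$ is its only weak $\varepsilon$-local optimal solution.*

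*Proof.* Let $\mathbf x=\mathbf x(g,T)$ with $g<G$, and put $j:=j(g)$. If $|T|<\ell$, let $\tilde{\mathbf x}:=\mathbf x(g,S_g)$. Otherwise, let $\tilde{\mathbf x}:=\mathbf x(g+1,\varnothing)$. In both cases $\tilde{\mathbf x}$ is a neighbor of $\mathbf x$. By (7), (8) and $|T|\le|S_g|=2\ell$,

$$\Phi(\mathbf x)-\Phi(\tilde{\mathbf x})\ge\ell\,2^j\ge\varepsilon\Gamma_g>\varepsilon\,\Phi(\tilde{\mathbf x}).$$

Hence $\mathbf x$ is not weakly $\varepsilon$-local optimal. It also follows that $\mathbf x(G,\varnothing)$ minimizes $\Phi$, so the range is $\Gamma_0/\Gamma_G=2^J$. ■

**The oracle.** At $\mathbf x(G,\varnothing)$, IMPROVE answers "No". Consider a call at a feasible $\mathbf x(g,T)$ with $g<G$ and costs $\mathbf w'$. By properties 1 and 2,

$$\mathbf w'^\top\mathbf z(\mathbf x(g,T'))=\mathbf w'^\top\mathbf z(\mathbf x(g,\varnothing))+\sum_{s\in T'}\tau_s\qquad\text{for all }T'\subseteq S_g,$$

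where $\tau_1,\dots,\tau_{4\ell}$ depend only on $g$ and $\mathbf w'$. The oracle performs the following steps until it returns an answer.

- **Step 1.** If some $s\in T$ has $\tau_s>0$, return $\mathbf x(g,T\setminus\{s\})$ for the least such $s$.
- **Step 2.** Scan the elements $s\in[4\ell]\setminus T$ with $\tau_s<0$ in increasing order. At the first one that lies in $S_g$, return $\mathbf x(g,T\cup\{s\})$.
- **Step 3.** If $|T|\ge\ell$ and $\mathbf x(g+1,\varnothing)$ is strictly better for $\mathbf w'$, return it. Otherwise, return "No".

If Steps 1 and 2 return nothing, then $T$ minimizes $\sum_{s\in T'}\tau_s$ over $T'\subseteq S_g$, so block $g$ contains no improving neighbor. Thus these steps are a valid implementation of IMPROVE.

### B.3 The number of queries needed

**Lemma 6.** *On the random instance, an oracle algorithm that makes at most $Q$ queries outputs $\mathbf x(G,\varnothing)$ with probability at most*

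$$\frac{4Q}{G\ell}+\frac{Q+1}{2^\lambda}.$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Its input does not depend on the keys or coins. We run it against a simulator that reads these data only when needed.

*The simulator.* Initially, block 0 is *open* and all other blocks are *closed*. Given a query point, the simulator reads the index $g$ and the set $T$ from its control variables and proceeds as follows.

(a) If $g$ is not the index of an open block, it replies "infeasible". It does the same if the key is wrong, if $g=G$ and $T\ne\varnothing$, or if the leader's cost variables do not have the values prescribed for $(g,T)$. These checks read no coins.

(b) It tests whether $s\in S_g$ for the elements $s\in T$ in increasing order. At the first failure, it stops and replies "infeasible".

(c) Otherwise, the point is feasible. If $|T|\ge\ell$, the simulator declares block $g+1$ open. It then gives the true reply of $\mathcal A$ or IMPROVE.

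Coins are read only in tests of the form $s\in S_g$, which occur in (b) and in Step 2 of the oracle. Each test reads the coin of the pair containing $s$. The key of a closed block is never read.

*Reading coins.* Conditional on everything read so far, each unread coin is fair. In (b), each newly read coin ends the tests with probability $1/2$. In Step 2, each newly read coin ends the scan with probability $1/2$. Each of these two procedures therefore reads at most 2 new coins in expectation. Over the whole run, the expected number of distinct coins read is at most $4Q$.

Blocks open in order. Before block $g+1$ opens, at least $\ell$ elements of $S_g$ have passed the tests in (b), and they lie in distinct pairs. Opening block $G$ thus requires reading at least $G\ell$ coins. By Markov's inequality, this has probability at most $4Q/(G\ell)$.

*Guessing keys.* Call a query point, or the output, *lucky* if it carries the index and the correct key of a block that is closed at that time. Conditional on everything read so far, the key of each closed block is uniform. Each point names at most one block. The simulated run therefore contains a lucky point with probability at most $(Q+1)2^{-\lambda}$.

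If no point is lucky, then every simulated reply is the true reply, so the simulated and true runs coincide. In that case, the output can be $\mathbf x(G,\varnothing)$ only if block $G$ has opened. Adding the two probabilities proves the lemma. ■

Suppose that $2^\lambda\ge8G\ell$ and $Q\le G\ell/12$. Then the probability in Lemma 6 is at most $1/3+1/4<2/3$. By Lemma 5, the algorithm succeeds with probability less than $2/3$ on some realization of the instance. Consequently, if the construction fits in the given dimensions, $2^J\le R$ and $2^\lambda\ge8G\ell$, then

$$Q^*>\frac{JE\ell}{12}=\Omega\Big(\frac{J\ell}{\varepsilon}\Big).\tag{9}$$

### B.4 Proofs of Theorems 3 and 4

**Proof of Theorem 3.** For the upper bound, run two copies of Algorithm 1, one with the prefix rule and one with the penalty rule for $\kappa=n$. Alternate their queries, and stop when either copy finishes. Theorems 1 and 2 give $\mathcal O(\Xi)$ queries.

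For the lower bounds, put $k:=\lfloor\log E\rfloor-1$. Then $1\le k\le\log(1/\varepsilon)$, $k=\Omega(\log(1/\varepsilon))$ and $2^{k+1}\le E$. Take the family from the corresponding part of Lemma 4, and keep $k$ of its pairs $(\mathbf u_i,\mathbf v_i)$. With $r:=M^{h+2}\le n/8$, set

$$\ell:=\Big\lfloor\frac r{12M}\Big\rfloor,\qquad B:=\Big\lfloor\frac{\nu}{8r}\Big\rfloor,\qquad J:=\min\{kB,\lfloor\log R\rfloor\},\qquad\lambda:=\Big\lfloor\frac n4\Big\rfloor.$$

For large $n$, these are positive integers, with $\ell=\Omega(n/M)$, $B\ge\nu/(2n)$ and $2^J\le R$. Lemma 3 gives a $(J,\ell,k)$-ladder with $rB\le\nu/8$ items. The vectors $\mathbf v_i$ are distinct, so $k\le r$ and $J\le\nu/8$.

We check the remaining conditions for (9) when $n$ is large. In both parts of the theorem, $\log(1/\varepsilon)\le\sqrt n$. Since $m\le2^{n/10}$, we have $G\le\nu/\varepsilon\le2^{n/9}$. Hence $8G\ell\le n2^{n/9}\le2^\lambda$. The number of control variables is at most

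$$\Big(\frac n9+2\Big)+\frac n4+\frac n{48}\le\frac n2.$$

This leaves at least $n/2+m\ge\nu/2$ cost variables. The binary version needs

$$rB+\lfloor\log\Gamma_0\rfloor+1\ \le\ \frac\nu8+J+\log(6\ell E)+1\ \le\ \frac\nu4+\log\frac n\varepsilon+1\ \le\ \frac\nu2$$

of them. So the construction fits, and (9) yields

$$Q^*=\Omega\Big(\frac{n}{M\varepsilon}\min\Big\{\frac\nu n\log\frac1\varepsilon,\ \log R\Big\}\Big)=\Omega(\Xi/M).$$

In part (i), $M=6$. In part (ii), $M\le n^\beta$. ■

**Proof of Theorem 4.** The upper bound is Theorem 2 with $\kappa=n$. For the lower bound, use the continuous version with

$$J:=\lfloor\log R\rfloor,\qquad\ell:=\lfloor n/8\rfloor,\qquad\lambda:=\lfloor n/4\rfloor.$$

Then $2^J\le R$ and $G\le\varepsilon^{-1}\log R\le2^{n/9}$. For large $n$, we have $8G\ell\le n2^{n/9}\le2^\lambda$, and the number of control variables is at most $n/9+2+n/4+n/2\le n$. Hence (9) gives $Q^*=\Omega(n\varepsilon^{-1}\log R)$. ■
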